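\documentclass{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{assumption}{Assumption}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}

\begin{document}
\title{A monotonicity proof of the performance guarantee for periodic economic model predictive control}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In this paper, we give a short, self-contained proof of the main theorem of K\"ohler, M\"uller and Allg\"ower on economic model predictive control (MPC) with an artificial periodic reference.
Under their conditions on the terminal ingredients, the self-tuning weight and the cost of neighbouring orbits, the theorem states that an initially feasible scheme stays feasible and that, for constant cost parameters, its average cost is at most that of a locally optimal periodic orbit.
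We observe that the memory constraints of the scheme say exactly that one fixed vector-valued function of the reference is non-increasing in every component.
The performance bound and local optimality then each follow from one comparison with the shifted input sequence.
In addition, we show that the growth restriction on the weight can be dropped if the terminal cost is uniformly continuous in the reference.
\end{abstract}

\begin{IEEEkeywords}
Economic MPC, periodic optimal control, artificial reference, self-tuning weight, average performance
\end{IEEEkeywords}

\section{Introduction}
Model predictive control (MPC) generates feedback for a constrained system by solving a finite-horizon optimal control problem at every time step~\cite{rawlings}.
In economic MPC, the objective is the operating cost itself.
With suitable terminal conditions at a given steady state, the long-run average of this cost is at most the steady-state cost~\cite{angeli,amrit}.

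\subsubsection*{Motivation}
When prices or dynamics vary periodically, the natural benchmark is a periodic orbit, and when prices also change without notice, this orbit has to be found online.
K\"ohler, M\"uller and Allg\"ower~\cite{KMA} designed a scheme for this purpose and compared its performance with that of a locally optimal orbit~\cite[Thm.~1]{KMA}.
Its distinctive feature is a set of coupled memory constraints, one for each point of the orbit.
In the original analysis these constraints produce error terms that must be tracked through a whole period.
We show that they have a monotone structure which makes this unnecessary.

\subsubsection*{Related Work}
In~\cite{FT}, the terminal steady state is a decision variable whose cost may not increase, and a large fixed weight makes it nearly optimal among the reachable ones.
Self-tuning weights are introduced in~\cite{MAA13} and combined with terminal regions in~\cite{MAA14}.
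These results concern steady states, where one scalar memory state suffices.

The closest work is the proof in~\cite{KMA}, which extends the value function argument of~\cite{MAA13,MAA14} to periodic orbits and refers to those papers for a convergence step.
In~\cite[Sec.~IV-B]{KMA}, the error terms are avoided by changing the terminal cost and the constraints, which, however, gives a different controller.

Among later works, \cite{degner} treats artificial setpoints with a constant weight for uncertain systems, and~\cite{mair} treats terminal conditions built around a given optimal orbit.
Neither covers the present setting.
A survey of the field is given in~\cite{overview}.
We know of no earlier simplification of the proof of~\cite[Thm.~1]{KMA}.

\subsubsection*{Contribution}
We prove~\cite[Thm.~1]{KMA} for the original scheme under the original assumptions (two tacit conventions are made explicit in Remark~\ref{rk:conv}).
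Once references are indexed by absolute time, the memory constraints for constant cost parameters read
\begin{align*}
g(r_{t+1})\le g(r_t),
\end{align*}
where $r_t$ is the reference chosen at time $t$ and $g$ is a fixed continuous vector-valued function.
This has two consequences:
\begin{enumerate}
\item[a)] the stage cost at each point of the reference converges, so the performance bound follows by summing a one-step inequality;
\item[b)] an orbit that improves on an accumulation point of $(r_t)$ in the sense of $g$ satisfies the memory constraints at all times $t\ge1$, so one fixed competitor proves local optimality.
\end{enumerate}
This reformulation and its use are the new part of the proof.
The other ingredients are known, and we prove each where it is needed: the shifted candidate and telescoping sum~\cite{rawlings,angeli,amrit}, the margin in the terminal set~\cite[Lemma~1]{MAA14}, \cite[Lemma~1]{KMA}, and the comparison of a large weight with a bounded cost~\cite[Prop.~2]{FT}, \cite[Thm.~2]{MAA13}.
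Passing to an accumulation point under componentwise descent is a familiar step in multicriteria optimization~\cite{FS}.

\subsubsection*{Outline}
Section~\ref{sec:setting} recalls the problem and the scheme.
Section~\ref{sec:main} contains the complete proof.
Section~\ref{sec:ext} compares it with the original one and treats rapidly growing weights.
Section~\ref{sec:sum} gives conclusions.

\subsubsection*{Notation}
We write $\mathbb N=\{0,1,\dots\}$ and use the Euclidean norm.
Inequalities between vectors hold componentwise.
The class $\mathcal K_\infty$ consists of the increasing homeomorphisms of $[0,\infty)$.

\section{Periodic economic MPC}
\label{sec:setting}
This section restates the setting of~\cite{KMA} and identifies the two difficulties that a proof has to address.

\subsection{Problem setup}
Fix a period $T\ge1$ and consider
\begin{align}
\label{eq:sys}
x(t+1)=f(x(t),u(t),t),\quad (x(t),u(t))\in\mathcal Z(t),
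\end{align}
with $x\in\mathbb R^n$, $u\in\mathbb R^m$ and $t\in\mathbb N$.
The stage cost $\ell(x,u,t,y)$ depends on a parameter $y$ in a compact set $\mathbb Y$, whose current value $y(t)$ is known at time $t$.
The functions $f,\ell$ are continuous, the sets $\mathcal Z(t)$ and $\mathcal Z_r(t)\subseteq\operatorname{int}\mathcal Z(t)$ are compact, and all four are $T$-periodic in $t$.

A \emph{reference} is a $T$-periodic sequence $r(j)=(x_r(j),u_r(j))$, $j\in\mathbb N$, with
\begin{align*}
r(j)\in\mathcal Z_r(j),\qquad x_r(j+1)=f(x_r(j),u_r(j),j).
\end{align*}
Identified with their first $T$ entries, the references form a compact set $\mathcal P\subset\mathbb R^{(n+m)T}$.
Let $\ell_j(r,y):=\ell(r(j),j,y)$, which is $T$-periodic in $j$.
The periodic optimal control problem is
\begin{align}
\label{eq:orbit}
\min_{r\in\mathcal P}\ J_T(r,y),\qquad J_T(r,y):=\sum_{j=0}^{T-1}\ell_j(r,y).
\end{align}

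\begin{remark}
In~\cite{KMA}, a reference at time $t$ is stored as the window $(r(t),\dots,r(t+T-1))$, which is shifted cyclically at every step.
Taking this window is an isometry from $\mathcal P$ onto the set $\mathcal Z_T(t)$ of~\cite{KMA} and preserves $J_T$.
Thus our indexing is only a change of notation, in which the shifted reference is $r$ itself.
\end{remark}

\subsection{Existing scheme}
Fix a horizon $N\in\mathbb N$ and a constant $c_\kappa>0$.
For an input sequence $\mathbf u=(u(0|t),\dots,u(N-1|t))$, let $x(k|t)$ be the state predicted for time $t+k$ from $x(0|t)=x(t)$, and set
\begin{align*}
F_t(\mathbf u,r):={}&\sum_{k=0}^{N-1}\ell(x(k|t),u(k|t),t+k,y(t))\\
&+V_f(x(N|t),r,t+N,y(t)).
\end{align*}
The controller has a weight $\beta(t)$ and memory states $\kappa_0(t),\dots,\kappa_{T-1}(t)$, whose sum is denoted by $\kappa(t)$.
At time $t$, it solves
\begin{subequations}
\label{eq:MPC}
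\begin{align}
\min_{\mathbf u,\ r\in\mathcal P}\ &F_t(\mathbf u,r)+\beta(t)J_T(r,y(t))\\
\label{eq:path}
\text{s.t. }&(x(k|t),u(k|t))\in\mathcal Z(t+k),\quad 0\le k<N,\\
\label{eq:terminal}
&x(N|t)\in\mathcal X_f(r,t+N),\\
&\ell_{t+N+j}(r,y(t))\le\kappa_j(t)-c_\kappa\big(J_T(r,y(t))-\kappa(t)\big),\nonumber\\
\label{eq:memory}
&\qquad 0\le j<T.
\end{align}
\end{subequations}
The terminal cost $V_f$, the terminal set $\mathcal X_f$ and a terminal controller $k_f$ are specified in Assumption~\ref{ass:1}.
Denote the selected minimizer by $(\mathbf u_t^*,r_t)$, its inputs and states by $u^*(\cdot|t)$ and $x^*(\cdot|t)$, and let $F_t^*:=F_t(\mathbf u_t^*,r_t)$.
We append the input
\begin{align*}
u^*(N|t):=k_f(x^*(N|t),r_t,t+N),
\end{align*}
which also defines the controller when $N=0$.
The closed loop consists of~\eqref{eq:sys}, a causal update rule for $\beta$, and
\begin{align}
\label{eq:update}
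u(t)=u^*(0|t),\quad \kappa_j(t+1)=\ell_{t+1+N+j}(r_t,y(t+1)).
\end{align}
In particular, $\kappa(t+1)=J_T(r_t,y(t+1))$.

\begin{remark}
\label{rk:conv}
We adopt two conventions that~\cite{KMA} uses tacitly when taking minimizers and limiting references: the sets $\mathcal Z_r(t)$ are closed, and Problem~\eqref{eq:MPC} attains its global minimum whenever it is feasible.
Minimizers need not be unique.
\end{remark}

\subsection{Pitfalls -- A moving reference}
\label{sec:pitfall}
First, the usual one-step estimate charges the closed loop with $\ell_{t+N}(r_t,y)$, a single stage cost of a reference that changes with $t$.
Convergence of the total cost $J_T(r_t,y)$ does not determine the average of these terms, since the most expensive point of the orbit might always lie at the end of the horizon; see the example in~\cite[Sec.~II-C]{KMA}.

Second, it is not enough to improve each $r_t$ separately, because the gains might tend to zero.
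Local optimality in the limit calls for a gain of fixed size that is available infinitely often.

\section{Closed-loop analysis by monotonicity}
\label{sec:main}
Section~\ref{sec:g} gives the reformulation that resolves both difficulties.
Section~\ref{sec:relative} bounds the average cost by the limiting reference cost, and Section~\ref{sec:apriori} shows that this limit is a local minimum.
Theorem~\ref{thm:main} collects the results.
Assumptions are numbered as in~\cite{KMA}.

\subsection{Proposed reformulation}
\label{sec:g}
Define the continuous function $g=(g_0,\dots,g_{T-1})$ by
\begin{align*}
g_j(r,y):=\ell_j(r,y)+c_\kappa J_T(r,y).
\end{align*}
Insert~\eqref{eq:update} into the constraint~\eqref{eq:memory} at time $t+1$ and move the terms containing $r$ to the left.
Since $t+1+N+j$ runs through all residues modulo $T$, this constraint is equivalent to
\begin{align}
\label{eq:g}
g(r,y(t+1))\le g(r_t,y(t+1)).
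\end{align}
Moreover, the costs can be recovered from $g$:
\begin{align}
\label{eq:invert}
J_T=\frac{g_0+\dots+g_{T-1}}{1+c_\kappa T},\qquad \ell_j=g_j-c_\kappa J_T.
\end{align}

\subsection{Relative performance guarantees}
\label{sec:relative}
\subsubsection*{Terminal ingredients}
We begin with the usual terminal conditions.
\begin{assumption}
\label{ass:1}
The terminal cost $V_f$ is uniformly bounded on the terminal sets.
For all $t\in\mathbb N$, $y\in\mathbb Y$, $r\in\mathcal P$ and $x\in\mathcal X_f(r,t)$, the input $u=k_f(x,r,t)$ and the successor $x^+=f(x,u,t)$ satisfy
\begin{subequations}
\begin{align}
\label{eq:invariance}
&(x,u)\in\mathcal Z(t),\qquad x^+\in\mathcal X_f(r,t+1),\\
&\ell(x,u,t,y)+V_f(x^+,r,t+1,y)\nonumber\\
\label{eq:decrease}
&\qquad\le V_f(x,r,t,y)+\ell_t(r,y).
\end{align}
\end{subequations}
\end{assumption}
Since $\ell$ is bounded on the constraint sets, there is a constant $M$ with $|F_t(\mathbf u,r)|\le M$ for all $t$ and all feasible pairs $(\mathbf u,r)$.

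\subsubsection*{Recursive feasibility}
The only candidate input that we use is the shifted sequence $\hat{\mathbf u}_t:=(u^*(1|t),\dots,u^*(N|t))$.
\begin{proposition}
\label{prop:feas}
Under Assumption~\ref{ass:1}, if Problem~\eqref{eq:MPC} is feasible at time $t$, then $(\hat{\mathbf u}_t,r_t)$ is feasible at time $t+1$, whatever the value of $y(t+1)$.
\end{proposition}
\begin{proof}
The constraints~\eqref{eq:path} and~\eqref{eq:terminal} follow from feasibility at time $t$ and~\eqref{eq:invariance}.
Condition~\eqref{eq:g} holds with equality.
\end{proof}

\subsubsection*{Limiting reference}
In the lemmas and propositions below, Problem~\eqref{eq:MPC} is feasible at $t=0$ and $y(t)$ is constant, so we omit the argument $y$.
By compactness, $(r_t)$ has an accumulation point in $\mathcal P$.
\begin{lemma}
\label{lem:limit}
Under Assumption~\ref{ass:1}, every accumulation point $\bar r$ of $(r_t)$ satisfies, as $t\to\infty$,
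\begin{align*}
g(r_t)\downarrow g(\bar r),\quad J_T(r_t)\downarrow J_T(\bar r),\quad \max_j|\ell_j(r_t)-\ell_j(\bar r)|\to0.
\end{align*}
In particular, $\kappa_\infty:=\lim_{t\to\infty}\kappa(t)$ exists and equals $J_T(\bar r)$.
\end{lemma}
\begin{proof}
By~\eqref{eq:g}, each component of $g(r_t)$ is non-increasing.
By continuity, a subsequence of $g(r_t)$ tends to $g(\bar r)$, hence so does the whole sequence.
The other claims follow from~\eqref{eq:invert} and $\kappa(t+1)=J_T(r_t)$.
\end{proof}

\subsubsection*{Average performance}
The next condition limits the growth of the weight.
\begin{assumption}
\label{ass:2}
The weights $\beta(t)$ are non-negative, and their increments $\gamma(t)=\beta(t+1)-\beta(t)$ are bounded above with $\limsup_{t\to\infty}\gamma(t)\le0$.
\end{assumption}

\begin{proposition}
\label{prop:average}
Under Assumptions~\ref{ass:1} and~\ref{ass:2}, an initially feasible closed loop with constant $y$ satisfies
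\begin{align}
\label{eq:average}
\limsup_{K\to\infty}\frac1K\sum_{t=0}^{K-1}\ell(x(t),u(t),t)\le\frac{\kappa_\infty}{T}.
\end{align}
\end{proposition}
\begin{proof}
Shifting the input removes the first stage cost and appends one step of $k_f$, so~\eqref{eq:decrease} gives
\begin{align}
\label{eq:shift}
F_{t+1}(\hat{\mathbf u}_t,r_t)\le F_t^*-\ell(x(t),u(t),t)+\ell_{t+N}(r_t).
\end{align}
Comparing the minimizer at time $t+1$ with $(\hat{\mathbf u}_t,r_t)$ therefore yields
\begin{align}
\ell(x(t),u(t),t)\le{}&\ell_{t+N}(r_t)+\big(F_t^*-F_{t+1}^*\big)\nonumber\\
\label{eq:step}
&+\beta(t+1)\big(J_T(r_t)-J_T(r_{t+1})\big).
\end{align}
Sum over $t=0,\dots,K-1$ and consider the three terms on the right.
By Lemma~\ref{lem:limit}, the first differs by $o(1)$ from the periodic sequence $\ell_{t+N}(\bar r)$ of mean $\kappa_\infty/T$, so its sum is $K\kappa_\infty/T+o(K)$.
The second telescopes to at most $2M$.
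Since $J_T(r_t)\downarrow\kappa_\infty$, the sum of the third is at most $(J_T(r_0)-\kappa_\infty)\max_{t\le K}\beta(t)$, and Assumption~\ref{ass:2} gives
\begin{align*}
\max_{t\le K}\beta(t)\le\beta(0)+\sum_{t=0}^{K-1}\max\{\gamma(t),0\}=o(K).
\end{align*}
Dividing by $K$ proves~\eqref{eq:average}.
\end{proof}

\subsection{A priori performance bounds}
\label{sec:apriori}
\subsubsection*{Terminal ingredients}
For the reference to be able to move, the terminal controller has to leave a margin.
\begin{assumption}
\label{ass:3}
The terminal sets are $\mathcal X_f(r,t)=\{x\mid V_\delta(x,r,t)\le\alpha(r)\}$, where $0<\underline\alpha\le\alpha(r)\le\overline\alpha$.
There are $\alpha_1,\dots,\alpha_5\in\mathcal K_\infty$ such that, for all $t\in\mathbb N$, $r,q\in\mathcal P$ and $x\in\mathcal X_f(r,t)$,
\begin{subequations}
\begin{align}
\label{eq:contract}
&V_\delta(x^+,r,t+1)\le V_\delta(x,r,t)-\alpha_1(d),\\
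\label{eq:bounds}
&\alpha_2(d)\le V_\delta(x,r,t)\le\alpha_3(d),\\
\label{eq:contV}
&|V_\delta(x,r,t)-V_\delta(x,q,t)|\le\alpha_4(\|r-q\|),\\
\label{eq:conta}
&|\alpha(r)-\alpha(q)|\le\alpha_5(\|r-q\|),
\end{align}
\end{subequations}
with $d=\|x-x_r(t)\|$ and $x^+$ as in Assumption~\ref{ass:1}.
\end{assumption}
The size $\alpha$ has no time argument because~\cite{KMA} requires it to be invariant under the cyclic shift.

\begin{lemma}
\label{lem:move}
Under Assumptions~\ref{ass:1} and~\ref{ass:3}, there is an $\epsilon>0$, independent of $t$, such that $(\hat{\mathbf u}_t,q)$ is feasible at time $t+1$ for every $q\in\mathcal P$ with $\|q-r_t\|\le\epsilon$ and $g(q)\le g(r_t)$.
\end{lemma}
\begin{proof}
By Proposition~\ref{prop:feas} and~\eqref{eq:g}, only the terminal constraint needs checking.
Let $d_0>0$ solve $\alpha_1(d_0)=\underline\alpha-\alpha_3(d_0)$.
Applying~\eqref{eq:contract} and~\eqref{eq:bounds} to $x=x^*(N|t)\in\mathcal X_f(r_t,t+N)$ gives
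\begin{align*}
&\alpha(r_t)-V_\delta(x^+,r_t,t+N+1)\\
&\qquad\ge\max\{\alpha_1(d),\ \underline\alpha-\alpha_3(d)\}\ge\alpha_1(d_0),
\end{align*}
where the last step uses the first entry if $d\ge d_0$ and the second otherwise.
By~\eqref{eq:contV} and~\eqref{eq:conta}, replacing $r_t$ with $q$ lowers the left side by at most $(\alpha_4+\alpha_5)(\epsilon)$.
Hence $x^+\in\mathcal X_f(q,t+N+1)$ for $\epsilon:=(\alpha_4+\alpha_5)^{-1}(\alpha_1(d_0))$.
\end{proof}

\subsubsection*{Self-tuning weight}
Let $J_{T,\min}(t)$ be the infimum of $J_T(r)$ over the feasible pairs of Problem~\eqref{eq:MPC} at time $t$.
The following property of the update rule is needed only along the closed loop.
\begin{assumption}
\label{ass:4}
If $y$ is constant and $\liminf_{t\to\infty}J_{T,\min}(t)<\kappa_\infty$, then $\beta(t)\to\infty$.
\end{assumption}

\subsubsection*{Cost of neighbouring orbits}
The last assumption concerns the constant $c_\kappa$ in~\eqref{eq:memory}.
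\begin{assumption}
\label{ass:5}
Let $y\in\mathbb Y$. If $r\in\mathcal P$ is not a local minimizer of~\eqref{eq:orbit}, then there are $q\in\mathcal P$ arbitrarily close to $r$ with $J_T(q,y)<J_T(r,y)$ and
\begin{align}
\label{eq:ratio}
\max_j\frac{\ell_j(q,y)-\ell_j(r,y)}{J_T(r,y)-J_T(q,y)}\le c_\kappa.
\end{align}
\end{assumption}
After clearing the denominator, \eqref{eq:ratio} is exactly $g(q,y)\le g(r,y)$.

\subsubsection*{Local optimality}
We apply Assumption~\ref{ass:5} once, at an accumulation point.
\begin{proposition}
\label{prop:local}
Consider an initially feasible closed loop with constant $y$.
Under Assumptions~\ref{ass:1} and~\ref{ass:3}--\ref{ass:5}, every accumulation point $\bar r$ of $(r_t)$ is a local minimizer of~\eqref{eq:orbit}.
\end{proposition}
\begin{proof}
Suppose not, and take $\epsilon$ from Lemma~\ref{lem:move}.
By Assumption~\ref{ass:5} and Lemma~\ref{lem:limit}, there is a $q\in\mathcal P$ with $\|q-\bar r\|\le\epsilon/2$ and
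\begin{align*}
J_T(q)<\kappa_\infty,\qquad g(q)\le g(\bar r)\le g(r_t)\quad\text{for all }t.
\end{align*}
For infinitely many $t$ we have $\|r_t-\bar r\|\le\epsilon/2$, and then $(\hat{\mathbf u}_t,q)$ is feasible at time $t+1$ by Lemma~\ref{lem:move}.
Thus $\liminf_{t\to\infty}J_{T,\min}(t)\le J_T(q)<\kappa_\infty$, and $\beta(t)\to\infty$ by Assumption~\ref{ass:4}.
For the same $t$, comparing the minimizer at time $t+1$ with $(\hat{\mathbf u}_t,q)$ gives
\begin{align*}
\beta(t+1)\big(J_T(r_{t+1})-J_T(q)\big)\le F_{t+1}(\hat{\mathbf u}_t,q)-F_{t+1}^*\le2M.
\end{align*}
The factor in parentheses is at least $\kappa_\infty-J_T(q)>0$, which contradicts $\beta(t)\to\infty$.
\end{proof}

This completes the proof of the result of K\"ohler, M\"uller and Allg\"ower~\cite[Thm.~1]{KMA}, which we now state in full.
\begin{theorem}
\label{thm:main}
In the setting of Section~\ref{sec:setting}, suppose that Assumption~\ref{ass:1} is satisfied and that Problem~\eqref{eq:MPC} has a feasible point at $t=0$.
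Then it has one at every $t\in\mathbb N$, for any parameter sequence $y(\cdot)$.
If, in addition, $y$ is constant and Assumptions~\ref{ass:2}--\ref{ass:5} are satisfied, then $\kappa_\infty$ is the cost of a local minimizer of~\eqref{eq:orbit}, and
\begin{align*}
\limsup_{K\to\infty}\frac1K\sum_{t=0}^{TK-1}\ell(x(t),u(t),t,y)\le\kappa_\infty.
\end{align*}
\end{theorem}
\begin{proof}
Feasibility follows from Proposition~\ref{prop:feas} by induction.
An accumulation point of $(r_t)$ has cost $\kappa_\infty$ by Lemma~\ref{lem:limit} and is a local minimizer by Proposition~\ref{prop:local}.
The bound is~\eqref{eq:average} along multiples of $T$.
\end{proof}

\section{Details and variations}
\label{sec:ext}
Nothing in this section is needed for Theorem~\ref{thm:main}.
Section~\ref{sec:compare} lists the steps of the original proof that have been removed, and Section~\ref{sec:weights} gives a further use of monotonicity.

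\subsection{Relation to the original proof}
\label{sec:compare}
\subsubsection*{Average performance}
The proof of~\cite[Prop.~2]{KMA} works with a value function that includes the weighted reference cost.
It iterates the memory constraints through a period, bounds the resulting double sum, derives a $T$-step inequality, sums it over periods and takes the limit of each error term~\cite[(11)--(16)]{KMA}.
Here the estimates over a period are replaced by the convergence of a monotone sequence (Lemma~\ref{lem:limit}).
Furthermore, only the bounded quantity $F_t^*$ is telescoped in~\eqref{eq:step}, so no lower bound on the weighted value function is required.

\subsubsection*{Local optimality}
The proof of~\cite[Prop.~3]{KMA} consists of two arguments by contradiction.
The first, for which the reader is referred to~\cite{MAA13,MAA14}, gives $\kappa_\infty=\lim_{t\to\infty}J_{T,\min}(t)$.
The second applies an improvement lemma, stated for the minimizer at a finite time, to a limiting reference, and leaves the return to finite times implicit.
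Proposition~\ref{prop:local} does without the first argument.
The return to finite times is supplied by the inequality $g(\bar r)\le g(r_t)$.

\subsection{Weights of arbitrary growth}
\label{sec:weights}
Accumulation points can themselves serve as candidate references.
If the terminal cost depends uniformly continuously on the reference, this removes the weight from the performance estimate.
\begin{proposition}
\label{prop:weights}
Consider an initially feasible closed loop with constant $y$ under Assumptions~\ref{ass:1} and~\ref{ass:3}.
Suppose that, for some $\alpha_6\in\mathcal K_\infty$,
\begin{align}
\label{eq:contVf}
|V_f(x,r,t)-V_f(x,q,t)|\le\alpha_6(\|r-q\|)
\end{align}
for all $t\in\mathbb N$, $r,q\in\mathcal P$ and $x\in\mathcal X_f(r,t)\cap\mathcal X_f(q,t)$.
Then~\eqref{eq:average} holds for every sequence of weights $\beta(t)\ge0$.
\end{proposition}
\begin{proof}
The accumulation points of $(r_t)$ form a non-empty compact set.
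Let $q_t$ be one nearest to $r_t$.
Then $\|q_t-r_t\|\to0$, since every subsequence of $(r_t)$ has a further subsequence converging to a point of this set.
Lemma~\ref{lem:limit} gives $g(q_t)\le g(r_t)$, so $(\hat{\mathbf u}_t,q_t)$ is feasible at time $t+1$ for all large $t$ by Lemma~\ref{lem:move}.
Because $J_T(q_t)=\kappa_\infty\le J_T(r_{t+1})$ and $\beta(t+1)\ge0$, optimality and~\eqref{eq:contVf} imply
\begin{align*}
F_{t+1}^*\le F_{t+1}(\hat{\mathbf u}_t,q_t)\le F_{t+1}(\hat{\mathbf u}_t,r_t)+\alpha_6(\|q_t-r_t\|).
\end{align*}
With~\eqref{eq:shift}, this gives~\eqref{eq:step} with its third term replaced by $o(1)$.
Summing as in Proposition~\ref{prop:average} proves~\eqref{eq:average}.
\end{proof}
Consequently, under~\eqref{eq:contVf}, Theorem~\ref{thm:main} remains true with Assumption~\ref{ass:2} weakened to $\beta(t)\ge0$.
For example, every non-negative schedule with $\beta(t)\to\infty$ is then admissible, as it satisfies Assumption~\ref{ass:4} trivially.

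\section{Conclusion}
\label{sec:sum}
The memory constraints of the periodic economic MPC scheme in~\cite{KMA} and the accompanying assumption on neighbouring orbits both express the componentwise order defined by $g_j=\ell_j+c_\kappa J_T$.
For constant cost parameters, the references descend in this order.
Under the original assumptions, comparison with the previous reference then gives the average performance bound, and comparison with one fixed orbit gives local optimality.
For terminal costs that are uniformly continuous in the reference, the same order shows that the growth of the weight need not be restricted.

\end{document}
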